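# The Value of Visits, Diagnostic Accuracy and Autopsies in Interval-Censored Data with a Terminal Event

Claude

*Autonomous unpublished manuscript*

## Abstract

A cohort study with error-prone diagnoses can be improved by seeing participants more often, by using a better test, or by obtaining more autopsies. We determine what each is worth for estimating the cumulative incidence of disease before death. There are $n$ subjects, visits follow a Poisson process of rate $\lambda$, and an autopsy is performed with probability $r$. If the onset time has a bounded conditional density given the follow-up time, the minimax error is of order

$$
n^{-1/2}+(n\lambda^2)^{-1/3}+\min\{(n\lambda)^{-1/3},\,(nr\lambda)^{-1/2}\},
$$

uniformly in $n$, $\lambda\ge1$ and $r$. A vanishing fraction of autopsies therefore lowers the visit rate needed for root-$n$ accuracy from $n^{1/2}$ to $n^{1/4}$. When $\lambda\to\infty$ and the root-$n$ term is negligible, we also find the optimal length of an equal-tailed confidence interval, including its constant, and construct an estimator that attains it. Sensitivity and specificity enter through three closed-form indices. Each index governs one range of autopsy probabilities, and the three can rank diagnostic tests differently.

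**Keywords:** Autopsy; Cumulative incidence; Diagnostic accuracy; Interval censoring; Minimax estimation.

## 1. Introduction

When a disease is assessed only at clinic visits, its onset distribution is harder to estimate than under right censoring. With one or two accurate assessments per subject, the pointwise rate is $n^{-1/3}$, improved by a logarithm if the assessments can be arbitrarily close (Groeneboom and Wellner, 1992; Birgé, 1999; Groeneboom and Ketelaars, 2011). Likelihood methods are available for one inaccurate assessment (McKeown and Jewell, 2010) and for repeated ones (Balasubramanian and Lagakos, 2003; Gu, Ma and Balasubramanian, 2015).

Death adds a difficulty, because an onset shortly before death leaves little trace in the diagnoses. Deng, Zeng and Wang (2026) combined inaccurate diagnoses, death and randomly sampled autopsies in a shared-frailty Cox model. They gave an $n^{-1/3}$ rate for the cumulative hazards under a fixed design. Moon, Zeng and Cook (2019) calculated sample sizes for a marker effect in an illness-death model with misclassification. Eaton et al. (2022) and Lu et al. (2026) smoothed the pooled diagnoses to estimate event-free survival, with a variance inversely proportional to the visit rate. These results do not determine how the best attainable precision depends jointly on the visit rate, the test and the autopsy probability.

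This paper determines that dependence for the cumulative incidence. We obtain matching upper and lower bounds that are uniform in the sample size, visit rate and autopsy probability, and exact constants for frequent visits. Information about onsets among survivors grows with the *square* of the visit rate. Information about onsets just before death grows only linearly, because of false positives, and autopsies remove this bottleneck.

General theory reduces the minimax risk of a linear functional to a modulus of continuity, up to constants (Donoho and Liu, 1991; Polyanskiy and Wu, 2019, who treat one and two accurate inspections). Our pairing of two least favorable distributions with a linear estimator follows the Gaussian theory of Donoho (1994) and Armstrong and Kolesár (2018). The transition from sparse to dense observation has an analogue in functional data (Cai and Yuan, 2011). The work here lies in evaluating the information in the mixture likelihood in closed form, and in attaining it without estimating the onset distribution first. To our knowledge, the resulting rates and constants are new.

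## 2. Motivating Application

Deng, Zeng and Wang (2026) analyzed 759 participants of the Alzheimer's Disease Neuroimaging Initiative (ADNI), who made 5.8 visits on average. They took the sensitivity and specificity of the clinical diagnosis to be 0.83 and 0.55. About 40% of those who died had an autopsy. In their simulations, precision improved with sensitivity, specificity and the autopsy probability.

An investigator planning a similar study needs to compare these gains. How many visits with the clinical diagnosis are worth one visit with a better test? How many autopsies are enough? We show that the answer to the first question depends on the number of autopsies.

## 3. Method

### 3.1 Model and data likelihood

We observe $n$ independent subjects. Let $T\in(0,\infty]$ be the onset time, $D>0$ the death time, $\tau$ the end of the study, and $Y=\min(D,\tau)$. For a fixed $t_0\in(0,\tau)$, the target is

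$$
\theta=P(T\le t_0,\ T\le D).
$$

Given $(T,Y)$, the visit times $Q_j$ form a Poisson process of rate $\lambda$ on $(0,Y]$. The diagnoses $\xi_j\in\{0,1\}$ are conditionally independent. Their probability function is $f_0$ if $Q_j<T$ and $f_1$ otherwise, where $f_1(1)=p$ is the sensitivity and $f_0(0)=q$ is the specificity. An independent Bernoulli($r$) variable $G$ indicates selection for autopsy. If $D<\tau$ and $G=1$, we observe $W=I(T\le D)$. We always observe $Y$, and $(p,q,\lambda,r)$ are known.

Given $Y$ and the visit times, a subject's likelihood is proportional to

$$
\int\prod_{Q_j<t}f_0(\xi_j)\prod_{Q_j\ge t}f_1(\xi_j)\,P(T\in dt\mid Y),
$$

with the integral restricted to $t\le D$ or $t>D$ after an autopsy. This is the mixture likelihood of Deng, Zeng and Wang (2026), with the law of $T$ given $Y$ left unspecified. We assume only that its density is bounded by $M$, and we write $\pi=P(D\le t_0)$.

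### 3.2 Three indices of diagnostic accuracy

Put $d=f_1-f_0$ and $x_\xi=\log\{f_1(\xi)/f_0(\xi)\}$. Thus $x_1=\log\{p/(1-q)\}$ and $x_0=\log\{(1-p)/q\}$ are the log diagnostic likelihood ratios. With $g(u)=u\coth u$ and $g(0)=1$, define

$$
\chi^2=\frac{(p+q-1)^2}{q(1-q)},\qquad
\kappa=q\log\frac q{1-p}+(1-q)\log\frac{1-q}{p},
$$

$$
K=(p+q-1)^2\Big\{g(x_1)+g(x_0)-2g\Big(\frac{x_1+x_0}2\Big)\Big\}. \tag{1}
$$

The first two are a chi-squared and a Kullback–Leibler divergence between the diagnosis distributions. The third will be identified in Lemma 1.

Fix $\alpha\in(0,1)$ and let $z=2\Phi^{-1}(1-\alpha/2)$. Define

$$
J(b,h)=\pi\Big(\tfrac13M^2\lambda\chi^2b^3+Mr\lambda\kappa b^2\Big)+\tfrac23(1-\pi)M\lambda^2Kh^3,
$$

$$
\delta=\max\big\{M\pi b+M(1-\pi)h:\ b,h\ge0,\ nJ(b,h)\le z^2\big\}. \tag{2}
$$

From now on, $(b,h)$ denotes the maximizer. It supplies a bandwidth $b$ at the death time and a bandwidth $h$ at $t_0$. Both are positive, since each partial derivative of $J$ vanishes when its variable is zero. They satisfy

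$$
nJ(b,h)=z^2,\qquad \zeta:=\lambda^2Kh^2=\tfrac12M\lambda\chi^2b^2+r\lambda\kappa b. \tag{3}
$$

The autopsies will receive weight $\omega=r\lambda\kappa b/\zeta\in[0,1)$.

### 3.3 The estimator

To avoid a boundary at baseline, extend each record to negative times by simulating visits at rate $\lambda$ with diagnoses from $f_0$. The likelihood ratio for onset at $s+u/\lambda$ against onset at $s$, ignoring any visit at $s$ itself, is

$$
Z(u;s)=\prod_{s<Q_j<s+u/\lambda}e^{-x_{\xi_j}}\quad(u\ge0),\qquad
Z(u;s)=\prod_{s+u/\lambda\le Q_j<s}e^{x_{\xi_j}}\quad(u<0).
$$

For a window length $\ell>0$, set

$$
A_\ell(s)=\int_0^\ell Z(u;s)\,du,\qquad B_\ell(s)=\int_{-\ell}^0Z(u;s)\,du,\qquad
a(\xi;s)=\frac{d(\xi)}{f_0(\xi)A_\ell(s)+f_1(\xi)B_\ell(s)}.
$$

Up to sign and scale, $a(\xi_j;Q_j)$ is the jump at $Q_j$ of the posterior onset density under a flat prior on the window. It is small when the other diagnoses place the onset far from $Q_j$.

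Let $\mathbb P_t$ be the law of a unit-rate Poisson process on $\mathbb R$, marked from $f_0$ before $t$ and from $f_1$ afterwards. Under $\mathbb P_t$ we take $\lambda=1$ and $s=0$, and omit the argument $s$. Given $(T,Y)$, a record in the coordinates $\lambda(Q_j-s)$ follows $\mathbb P_{\lambda(T-s)}$ up to the end of follow-up. Define the known quantities

$$
K_\ell=\sum_\xi d(\xi)\,\mathbb E_0a(\xi),\qquad \kappa_\ell=\mathbb E_0B_\ell^{-1},
$$

$$
\mu(t)=\frac1{K_\ell}\sum_\xi f_{I(t\le0)}(\xi)\,\mathbb E_ta(\xi),\qquad
\nu(t)=\frac{I(t\le0)}{\kappa_\ell}\,\mathbb E_tB_\ell^{-1}.
$$

Both $\mu$ and $\nu$ drop by one at zero. Their derivatives $\mu'$ and $\nu'$ away from zero are supported in $[-\ell,\ell]$ and $[-\ell,0]$, respectively (Lemma S2). Finally, put

$$
S_s(\psi)=\sum_j\psi\{\lambda(Q_j-s)\}\,\frac{\xi_j-(1-q)}{p+q-1},
$$

and let $k_\varepsilon(u)=\varepsilon^{-1}(1-|u|/\varepsilon)_+$ and $k^-_\varepsilon(u)=2k_\varepsilon(u)I(u\le0)$.

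Take $\ell=\lambda^{1/3}$. The estimator is $\widehat\theta=n^{-1}\sum_iV_i$, where a subject's pseudo-outcome $V$ is defined in three cases.

*Case 1: $Y>t_0+h+\ell/\lambda$.* Set

$$
V=U_1-\mu(\ell)+\int k_h(s-t_0)S_s(\mu')\,ds,\qquad
U_1=\frac1{\lambda K_\ell}\sum_jk_h(Q_j-t_0)\,a(\xi_j;Q_j).
$$

*Case 2: $D\le t_0$.* Set

$$
V=(1-\omega)(1-\Gamma+U_2)+\omega\{U_3+S_D(\nu')\},
$$

where

$$
\Gamma=\frac{I\{Z(-\ell;D-b)\le1\}}{\mathbb P_0\{Z(-\ell)\le1\}},\qquad
U_2=\Gamma\,S_D(k^-_{\lambda b}),\qquad
U_3=\frac{GW}{r\kappa_\ell B_\ell(D)}.
$$

The factor $\Gamma$ screens out subjects whose onset was long before death. The term multiplied by $\omega$ is omitted when $r=0$.

*Case 3: $t_0<Y\le t_0+h+\ell/\lambda$.* Set $V=S_{t_0}(k^-_\varepsilon)$ with $\varepsilon=\lambda^{3/2}\delta$.

If $\lambda>\sqrt n$, we first thin the visits at random to rate $\sqrt n$.

## 4. Asymptotic Theory

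We use the following conditions.

**Condition 1.** The sensitivity and specificity satisfy $0<p,q<1$ and $p+q>1$.

**Condition 2.** The law of $Y$ is fixed, $0<\pi<1$, and $P(t_0<Y\le t_0+x)\le C_0x$ for all $x>0$.

**Condition 3.** Given $Y$, the law of $T$ restricted to $(0,Y]$ has a density bounded by $M$.

Condition 1 says that the test is informative and makes both kinds of error. The inequality in Condition 2 holds if the death time has a bounded density. The lower bounds treat the law of $Y$ as known, whereas the estimator uses it only through $\pi$. Condition 3 imposes no Markov or frailty structure on the dependence between disease and death.

Let $\mathcal P$ be the class of laws of $(T,Y)$ that have the given marginal for $Y$ and satisfy Condition 3. Define

$$
\mathcal R=\inf_{\widetilde\theta}\sup_{P\in\mathcal P}\big\{E_P(\widetilde\theta-\theta)^2\big\}^{1/2}.
$$

Let $\mathcal L$ be the infimum of the lengths of fixed-length confidence intervals that, for every $P\in\mathcal P$, miss $\theta$ on each side with probability at most $\alpha/2$. Randomized procedures are allowed. Constants $c$ and $C$, and those implicit in $\asymp$, never depend on $n$, $\lambda$, $r$ or $P\in\mathcal P$.

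**Lemma 1.** *Under Condition 1, $K_\ell\downarrow K>0$ and $\kappa_\ell\downarrow\kappa>0$ as $\ell\to\infty$.*

Thus $K$ measures the information in a visit about onsets close to it. The index $\kappa$ measures the information in a positive autopsy about onsets just before death.

**Theorem 2.** *Under Conditions 1–3, uniformly in $n\ge1$, $\lambda\ge1$ and $r\in[0,1]$,*

$$
\mathcal R\asymp n^{-1/2}+(n\lambda^2)^{-1/3}+\min\{(n\lambda)^{-1/3},(nr\lambda)^{-1/2}\},
$$

*and $\widehat\theta$ attains this rate. For $r=0$, the minimum is its first argument.*

Autopsies begin to improve the rate at $r\asymp(n\lambda)^{-1/3}$, and $r\asymp(\lambda/n)^{1/3}$ already gives the same rate as $r=1$. Without autopsies, root-$n$ accuracy requires $\lambda\gtrsim n^{1/2}$. With $r\gtrsim n^{-1/4}$, it requires only $\lambda\gtrsim n^{1/4}$.

**Theorem 3.** *Under Conditions 1–3, let $n\to\infty$, $\lambda\to\infty$ and $n\delta^2\to\infty$, with $r\in[0,1]$ otherwise varying arbitrarily. Then*

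$$
\mathcal L/\delta\to1,
$$

*and intervals based on $\widehat\theta$ attain this length asymptotically. In particular, as $\lambda\to\infty$:*

*(a) Few autopsies. If $r\ll(n\lambda)^{-1/3}$ and $\lambda\ll n^{1/2}$, then*

$$
\mathcal L\sim\Big(\frac{3z^2M\pi^2}{n\lambda\chi^2}\Big)^{1/3}.
$$

*(b) Intermediate range. If $(n\lambda)^{-1/3}\ll r\ll\min\{(\lambda/n)^{1/3},\lambda^{-1}\}$, then*

$$
\mathcal L\sim\Big(\frac{z^2M\pi}{nr\lambda\kappa}\Big)^{1/2}.
$$

*(c) Many autopsies. If $r\gg(\lambda/n)^{1/3}$ and $\lambda\ll n^{1/4}$, then*

$$
\mathcal L\sim\Big(\frac{3z^2M^2(1-\pi)^2}{2n\lambda^2K}\Big)^{1/3}.
$$

In these three ranges, the test and the visit rate matter only through $\lambda\chi^2$, $\lambda\kappa$ and $\lambda\sqrt K$, respectively. The last theorem shows that autopsies are needed for the faster rate only because of false positives.

**Theorem 4.** *Suppose that $q=1$ and $0<p\le1$, and that Conditions 2 and 3 hold. Then $\mathcal R\le C\{n^{-1/2}+(n\lambda^2)^{-1/3}\}$, even when $r=0$.*

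The proofs are in Supplementary Materials A–E.

## 5. Application to the ADNI Design

Table 1 compares the clinical diagnosis of Section 2 with four hypothetical tests. The last three columns give the factor by which the visit rate must be multiplied for the clinical diagnosis to match the other test. They are ratios of $\chi^2$, $\kappa$ and $\sqrt K$. These are evaluations of asymptotic formulas; we have not assessed their accuracy at ADNI's sample size and visit rate.

**Table 1.** Accuracy indices and equivalent numbers of visits in the three ranges of Theorem 3.

| $p$ | $q$ | $\chi^2$ | $\kappa$ | $K$ | (a) | (b) | (c) |
|---|---|---|---|---|---|---|---|
| 0.83 | 0.55 | 0.583 | 0.370 | 0.071 | 1 | 1 | 1 |
| 0.60 | 0.95 | 6.368 | 0.698 | 0.405 | 10.92 | 1.88 | 2.39 |
| 0.95 | 0.60 | 1.260 | 1.145 | 0.405 | 2.16 | 3.09 | 2.39 |
| 0.80 | 0.80 | 2.250 | 0.832 | 0.411 | 3.86 | 2.25 | 2.41 |
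| 0.90 | 0.90 | 7.111 | 1.758 | 1.603 | 12.19 | 4.75 | 4.75 |

One visit with a test of 90% sensitivity and specificity is worth about twelve clinical visits without autopsies, and fewer than five with many. Among the three middle rows, each test is best in exactly one range. The specific test is best in (a), the sensitive test in (b), and the balanced test, narrowly, in (c).

## 6. Discussion

The factor $\lambda^2$ has two sources. More visits fall near $t_0$, and the remaining visits narrow the subjects whose status at $t_0$ is in doubt to a fraction of order $1/\lambda$. At death there are no later visits, so every apparently healthy subject remains in doubt and contributes false positives. A negative autopsy rules out such a subject, as later negative diagnoses would have done.

The results have several limits. We assume Poisson visits, known accuracy and no dropout, and the closed form (1) uses the Poisson assumption. The exact constant is established only when $\lambda\to\infty$ and $n\delta^2\to\infty$; elsewhere we obtain the rate. A shared normal frailty model with bounded covariates and baseline hazards satisfies Condition 3, so the upper bounds apply to it under our observation scheme. The lower bounds concern the full class $\mathcal P$, and a correctly specified frailty model may permit better precision. We have not determined whether nonparametric maximum likelihood attains these bounds.

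## 7. Significance Statement

Visit frequency, test accuracy and autopsy coverage compete for a study's resources. For cumulative incidence, we give explicit rates of exchange between them. A small random sample of autopsies can replace many visits, and it can change which diagnostic test is preferable.

---

# Supplementary Material

We use the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\mathcal N$ with intensity measure $\Lambda$,

$$
E\sum_{y_1,\dots,y_j\in\mathcal N\text{ distinct}}\Psi(y_1,\dots,y_j,\mathcal N)
=\int E\,\Psi(y_1,\dots,y_j,\mathcal N\cup\{y_1,\dots,y_j\})\,d\Lambda^j
$$

whenever $\Psi$ is nonnegative or the integral is absolutely convergent.

Write $\gamma=1-\sum_\xi\{f_0(\xi)f_1(\xi)\}^{1/2}>0$, and note that $d\mathbb P_u/d\mathbb P_0=Z(u)$. Bounding each term of $J$ in (2), and testing points of the form $(b,0)$ and $(0,h)$, gives

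$$
\begin{gathered}
b\le C\min\{(n\lambda)^{-1/3},(nr\lambda)^{-1/2}\},\qquad h\le C(n\lambda^2)^{-1/3},\\
\delta\asymp(n\lambda^2)^{-1/3}+\min\{(n\lambda)^{-1/3},(nr\lambda)^{-1/2}\}.
\end{gathered} \tag{S1}
$$

In particular, $\lambda(b+h)\le C(\lambda^2/n)^{1/3}$, which is bounded when $\lambda\le\sqrt n$.

## A. Proof of Lemma 1

The process $Z$ is a compound Poisson likelihood ratio of the kind that arises in change-point problems (Dachian and Negri, 2010). Step 1 below is the familiar calibration of a flat-prior posterior in a location model. Related identities for ratios of exponential functionals appear in Alili et al. (2021).

Work under $\mathbb P_0$, and write $A=A_\infty$ and $B=B_\infty$. These variables are independent. Since $\mathbb E_0Z(u)=1$ and $\mathbb E_0Z(u)^{1/2}=e^{-\gamma|u|}$, independent increments give

$$
\mathbb E_0A^{1/2}\le\sum_{j\ge0}\mathbb E_0\Big(\int_j^{j+1}Z\Big)^{1/2}\le\sum_{j\ge0}e^{-\gamma j}<\infty.
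$$

The same holds for $B$. Both have all negative moments by Lemma S1, so the logarithms below are integrable. By dominated convergence,

$$
\kappa_\ell\downarrow\mathbb E_0B^{-1}>0,\qquad
K_\ell\downarrow\sum_\xi d(\xi)^2I_\xi>0,\qquad
I_\xi=\mathbb E_0\{f_0(\xi)A+f_1(\xi)B\}^{-1}.
$$

*Step 1: $B/(A+B)$ is uniform.* Let $\Pi$ be the random distribution function with density $\Pi'(u)=Z(u)/(A+B)=Z(u)\Pi'(0)$. Translating the record translates $\Pi$. For bounded measurable $\psi\ge0$,

$$
\begin{aligned}
\mathbb E_0\psi\{\Pi(0)\}
&=\int\mathbb E_0[\psi\{\Pi(0)\}\Pi'(u)]\,du
=\int\mathbb E_u[\psi\{\Pi(0)\}\Pi'(0)]\,du\\
&=\int\mathbb E_0[\psi\{\Pi(-u)\}\Pi'(-u)]\,du=\int_0^1\psi .
\end{aligned}
$$

Thus $\Pi(0)=B/(A+B)$ is uniform. Put $H(x)=x/(e^x-1)=g(x/2)-x/2$. Integrating over the uniform law gives, for $y_0,y_1>0$,

$$
\mathbb E_0\log(y_0A+y_1B)=\mathbb E_0\log(A+B)+\log y_1-1+H\{\log(y_1/y_0)\}. \tag{S2}
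$$

*Step 2: condition on the first visit after zero.* We have $A=\mathcal E+e^{-x_{\xi'}}A'$. Here $\mathcal E$ is standard exponential, $\xi'\sim f_1$, $A'$ is distributed as $A$, and $\mathcal E,\xi',A',B$ are independent. Integration by parts in $\mathcal E$ yields

$$
\mathbb E_0\frac{y_0}{y_0A+y_1B}=\mathbb E_0\log(y_0A+y_1B)-\mathbb E_0\log(y_0e^{-x_{\xi'}}A'+y_1B).
$$

Take $y_i=f_i(\xi)$ and apply (S2) to both terms. The unknown $\mathbb E_0\log(A+B)$ cancels, leaving

$$
f_0(\xi)I_\xi=H(x_\xi)-\sum_{\xi'}f_1(\xi')H(x_\xi+x_{\xi'}).
$$

The same argument applied to $B$ gives

$$
f_1(\xi)I_\xi=H(-x_\xi)-\sum_{\xi'}f_0(\xi')H(-x_\xi-x_{\xi'}).
$$

Subtracting,

$$
d(\xi)I_\xi=\sum_{\xi'}d(\xi')\,g\Big(\frac{x_\xi+x_{\xi'}}2\Big)-\frac12\sum_{\xi'}\{f_0(\xi')+f_1(\xi')\}x_{\xi'}.
$$

Multiply by $d(\xi)$ and sum. The last term drops out because $\sum_\xi d(\xi)=0$. Since $d(1)=-d(0)=p+q-1$,

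$$
\sum_\xi d(\xi)^2I_\xi=\sum_{\xi,\xi'}d(\xi)d(\xi')\,g\Big(\frac{x_\xi+x_{\xi'}}2\Big)=K.
$$

Finally, $B=\mathcal E+e^{x_{\xi'}}B'$ with $\xi'\sim f_0$. Integration by parts applied to $\log B$ gives $\mathbb E_0B^{-1}=-\sum_\xi f_0(\xi)x_\xi=\kappa$. ∎

## B. Proof of Theorem 2

By (S1), the claimed rate is $n^{-1/2}+\delta$.

*Upper bound.* For $\lambda\le\sqrt n$, Lemma S3 and (S6) bound the bias of $\widehat\theta$ by $C\delta$ and its standard deviation by $C(\delta+n^{-1/2})$. For larger $\lambda$, thinning reduces the problem to $\lambda=\sqrt n$, where $\delta\le Cn^{-1/2}$.

*Lower bound.* Suppose that $P_\pm\in\mathcal P$ have single-subject likelihood ratio $1+X$, possibly after additional information is revealed. An estimator with maximal root mean squared error $R$ satisfies $|E_+\widetilde\theta-\theta_+|\le R$. By Cauchy–Schwarz, it also satisfies $|E_+\widetilde\theta-\theta_-|\le R(1+E_-X^2)^{n/2}$. Hence

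$$
nE_-X^2\le C\quad\text{implies}\quad\mathcal R\ge c|\theta_+-\theta_-|. \tag{S3}
$$

First, for subjects with $Y>t_0$, let $T$ be uniform on $(0,t_0)$ with probability $c$ under $P_-$ and $c(1+n^{-1/2})$ under $P_+$. In all other cases let $T=\infty$. For small $c$, both laws belong to $\mathcal P$, and $nE_-X^2\le C$ even if $T$ is revealed. Thus $\mathcal R\ge cn^{-1/2}$. This settles the case $\lambda>\sqrt n$.

For $\lambda\le\sqrt n$, apply Lemma S4 with $\rho$ and $\ell$ small fixed constants. Since $b,h\le C$ and $\lambda\ge1$, they can be chosen so that its hypotheses always hold and the two probabilities in (S9) are at least $\pi/2$ and $(1-\pi)/2$. Then $\theta_+-\theta_-\ge\rho\delta/2$ and $nE_-X^2\le C$. By (S3), $\mathcal R\ge c\delta$. ∎

## C. Proof of Theorem 3

Since $\delta\le C(n\lambda)^{-1/3}$, the assumption $n\delta^2\to\infty$ implies $\lambda^2/n\to0$. Hence $\lambda(b+h)\to0$.

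*Upper bound.* Use $v,\sigma,\beta_1,\beta_2$ as defined before Lemma S3. By (S6), $v\asymp n\delta^2\to\infty$. Along any sequence of laws in $\mathcal P$, Lemma S3 shows that the variables $(V_i-EV_i)/\sqrt{nv}$ have total variance at most $1+o(1)$. Their fourth moments sum to at most $C\{v^{-2}+\lambda^2(b+h)^2\}\to0$. By Lyapunov's theorem, every subsequential limit of $(\widehat\theta-E\widehat\theta)/\sigma$ is a centered normal law with variance in $[0,1]$.

Fix $\epsilon>0$ and consider

$$
\big[\,\widehat\theta-\beta_1-(1+\epsilon)z\sigma/2,\ \ \widehat\theta+\beta_1+\beta_2+(1+\epsilon)z\sigma/2\,\big].
$$

The bias bound of Lemma S3 shows that each worst-case error probability has limit superior at most $\Phi\{-(1+\epsilon)z/2\}<\alpha/2$. By (S6), the length is at most $(1+\epsilon)\delta$. Therefore $\limsup\mathcal L/\delta\le1$.

*Lower bound.* Fix $\rho\in(0,1)$. By Lemma 1, choose a fixed $\ell$ with $\rho^2\max(K_\ell/K,\kappa_\ell/\kappa)<1$. Lemma S4 applies for all large $n$. It gives $\theta_+-\theta_-\sim\rho\delta$, $\limsup nE_-X^2<z^2$ and $nE_-X^4\to0$.

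Take a subsequence on which $nE_-X^2\to u^2$, where $0\le u<z$. Under $P_-$, the $X_i$ are centered and $\sum X_i$ converges in law to $N(0,u^2)$. Moreover, $\sum X_i^2\to u^2$ and $\max|X_i|\to0$ in probability. Thus $\sum\log(1+X_i)$ converges in law to $N(-u^2/2,u^2)$. The two error probabilities of any test sum to at least

$$
E_-\min\Big\{1,\prod_i(1+X_i)\Big\}\to2\Phi(-u/2)>\alpha.
$$

Suppose that a valid interval were shorter than $\theta_+-\theta_-$. Rejecting $P_-$ when its lower endpoint exceeds $\theta_-$ would give error probabilities summing to at most $\alpha$, a contradiction. Hence $\liminf\mathcal L/\delta\ge\rho$, and we let $\rho\uparrow1$.

*The three ranges.* In each range, (S1) gives $n\delta^2\to\infty$. The following statements hold uniformly over the feasible set in (2). In (a), $h=o(\delta)$ and $nr\lambda b^2\to0$. In (b), $h=o(\delta)$ and $n\lambda b^3\to0$. In (c), $b=o(\delta)$. So $\delta$ is asymptotically determined by the first, second or third term of $J$, respectively. Setting that term equal to $z^2/n$ gives the stated formulas. ∎

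## D. Proof of Theorem 4

Let $T^*$ be the time of the first positive diagnosis, with $T^*=\infty$ if there is none. Since $q=1$,

$$
P(T^*\le s\mid T,Y)=\{1-e^{-\lambda p(s-T)}\}I(T\le s),\qquad s\le Y.
$$

Given $Y$, the density of $T^*$ on $(0,Y]$ is therefore at most $M$. With $y=\min(t_0,Y)$ and $w=(n\lambda^2)^{-1/3}$, set

$$
V=\frac1w\int_{y-w}^yI(T^*\le s)\,ds+\frac{I(y-w<T^*\le y)}{\lambda pw}.
$$

Then $E(V\mid T,Y)=w^{-1}\int_{y-w}^yI(T\le s)\,ds$, so $|EV-\theta|\le Mw/2$. Also $EV^2\le2+2M/(\lambda^2p^2w)$. The sample mean of $V$ has the stated risk. ∎

## E. Useful Lemmas

By Condition 1, adding one visit changes each $Z(u)$, and hence $A_\ell$ and $B_\ell$, by a factor between $1/C$ and $C$. Also $|a(\xi)|\le C/(A_\ell+B_\ell)$. Put $e_\ell(t)=\exp\{-\gamma\min(|t|,\ell)/2\}$.

**Lemma S1.** *For every $\ell>0$, $A_\ell$ and $B_\ell$ have all negative moments. For $\ell\ge1$ and $m\ge1$,*

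$$
\mathbb E_tB_\ell^{-m}\le C_me_\ell(t)\quad(t\le0),\qquad
\mathbb E_tA_\ell^{-m}\le C_me_\ell(t)\quad(t\ge0).
$$

**Proof.** We have $B_\ell\ge\min(\ell,1)C^{-N}$, where the number $N$ of visits in $[-1,0]$ is Poisson(1) under every $\mathbb P_t$. This bounds the negative moments, uniformly in $t$ and $\ell\ge1$.

Let $t\le-1$ and $w=\min(|t|,\ell)$. Jensen's inequality gives

$$
\mathbb E_tB_\ell^{-1/2}\le\int_{-w}^{-w+1}\mathbb E_tZ(u)^{-1/2}\,du=\int_{-w}^{-w+1}e^{-\gamma|u|}\,du\le Ce^{-\gamma w}.
$$

Now use $(\mathbb E_tB_\ell^{-m})^2\le\mathbb E_tB_\ell^{-1/2}\,\mathbb E_tB_\ell^{-2m+1/2}$. The proof for $A_\ell$ is symmetric. ∎

**Lemma S2.** *Let $\ell\ge1$. The functions $\mu$ and $\nu$ are absolutely continuous on each side of zero. Their derivatives vanish outside $[-\ell,\ell]$ and satisfy $|\mu'(t)|+|\nu'(t)|\le Ce^{-\gamma|t|/2}$. For all $t$,*

$$
I(t\le0)=\mu(t)-\mu(\ell)+\int\mu'(u)I(t\le u)\,du=\nu(t)+\int\nu'(u)I(t\le u)\,du. \tag{S4}
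$$

*Moreover,*

$$
\int_{-\ell}^\ell\sum_\xi f_{I(t\le0)}(\xi)\,\mathbb E_ta(\xi)^2\,dt=K_\ell,\qquad
\int_{-\ell}^0\mathbb E_tB_\ell^{-2}\,dt=\kappa_\ell. \tag{S5}
$$

**Proof.** Let $\Psi$ be $a(\xi)$ or $B_\ell^{-1}$. For $t<t'$, we have $\mathbb E_{t'}\Psi-\mathbb E_t\Psi=\mathbb E_t[\Psi\{Z(t')/Z(t)-1\}]$. Telescope the product $Z(t')/Z(t)$ over the visits in $[t,t')$ and apply the Mecke equation. This gives

$$
\mathbb E_{t'}\Psi-\mathbb E_t\Psi=-\int_t^{t'}\sum_{\xi'}d(\xi')\,\mathbb E_u\Psi^{u,\xi'}\,du,
$$

where $\Psi^{u,\xi'}$ is $\Psi$ computed after adding a visit at $u$ with diagnosis $\xi'$. The integrand vanishes for $|u|>\ell$, because $\sum d(\xi')=0$. The derivative bounds follow from Lemma S1.

The definitions of $K_\ell$ and $\kappa_\ell$ give $\mu(0)-\mu(0+)=\nu(0)-\nu(0+)=1$, and (S4) follows by integration. Finally, $\mathbb E_t\Psi^2=\mathbb E_0\{Z(t)\Psi^2\}$. The first integral in (S5) is therefore

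$$
\sum_\xi\mathbb E_0\big[a(\xi)^2\{f_0(\xi)A_\ell+f_1(\xi)B_\ell\}\big]=K_\ell,
$$

and the second is $\mathbb E_0(B_\ell^{-2}B_\ell)=\kappa_\ell$. ∎

For the next lemma, define

$$
v_1=\frac{2(1-\pi)M}{3\lambda^2Kh},\qquad v_2=\frac{4\pi(1-\omega)^2}{3\lambda\chi^2b},\qquad v_3=\frac{\pi M\omega^2}{r\lambda\kappa},
$$

with $v_3=0$ if $r=0$. Let $v=v_1+v_2+v_3$, $\sigma^2=v/n$, $\beta_1=(1-\pi)Mh/6$ and $\beta_2=\pi(1-\omega)Mb/3$. Substitution from (3) gives $v=J(b,h)/\zeta^2=z^2/(n\zeta^2)$, and hence

$$
z\sigma=\frac{J(b,h)}\zeta=\pi Mb\big\{\tfrac23(1-\omega)+\omega\big\}+\tfrac23(1-\pi)Mh.
$$

Consequently,

$$
2\beta_1+\beta_2+z\sigma=\delta,\qquad \tfrac23\delta\le z\sigma\le\delta. \tag{S6}
$$

**Lemma S3.** *Let $1\le\lambda\le\sqrt n$. There is a bounded function $\eta=\eta(\lambda)$, tending to zero as $\lambda\to\infty$, such that for all $P\in\mathcal P$ and $r\in[0,1]$,*

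$$
-\beta_1-\beta_2-\eta\delta\le EV-\theta\le\beta_1+\eta\delta,
$$

$$
(EV^2)^{1/2}\le(1+\eta)v^{1/2}+C,\qquad EV^4\le Cn\{1+v^2\lambda^2(b+h)^2\}.
$$

**Proof.** The function $\eta$ may change between occurrences. Recall that $\ell=\lambda^{1/3}$, $K_\ell\ge K$, $\kappa_\ell\ge\kappa$ and $\lambda(b+h)\le C$.

Given $(T,Y)$, each $S_s(\psi)$ used in the estimator is a Poisson sum, and

$$
E\{S_s(\psi)\mid T,Y\}=\int\psi(u)I\{\lambda(T-s)\le u\}\,du. \tag{S7}
$$

Its $m$th cumulant is bounded in absolute value by $C_m\int|\psi|^m$. If the subject is disease-free throughout the window, its mean is zero and its variance is $\int\psi^2/\chi^2$. We also use $\int k_\varepsilon^2=2/(3\varepsilon)$ and $\int(k_\varepsilon^-)^2=4/(3\varepsilon)$.

*Step 1: bias.* In Case 1, the Mecke equation gives

$$
E(U_1\mid T,Y)=\int k_h(s-t_0)\,\mu\{\lambda(T-s)\}\,ds.
$$

By (S4) and (S7), $E(V\mid T,Y)=\int k_h(s-t_0)I(T\le s)\,ds$. Since the onset density lies in $[0,M]$, the bias given $Y$ lies in $[-Mh/6,Mh/6]$.

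In Case 2, $E(U_3\mid T,Y)=\nu\{\lambda(T-D)\}$. Hence $U_3+S_D(\nu')$ has conditional mean $I(T\le D)$. The variables $\Gamma$ and $S_D(k^-_{\lambda b})$ use disjoint windows and are conditionally independent. The first has mean one if $T\ge D-b$, and the second has mean one otherwise. Thus

$$
E(1-\Gamma+U_2\mid T,Y)=\int k_b^-(s-D)I(T\le s)\,ds.
$$

The bias of $V$ given $Y$ therefore lies in $[-(1-\omega)Mb/3,0]$.

Case 3 has probability at most $C\lambda^{-2/3}$ by Condition 2. Its conditional bias is at most $M\lambda^{1/2}\delta$ in absolute value. Adding the three cases proves the bias bound.

*Step 2: remainder terms.* Markov's inequality gives

$$
\mathbb P_0\{Z(-\ell)>1\}\le e^{-\gamma\ell},\qquad \mathbb P_{-\ell}\{Z(-\ell)\le1\}\le e^{-\gamma\ell}.
$$

In particular, $0\le\Gamma\le1+\eta$. By Lemmas S1 and S2, $\mu(\ell)$ is bounded, and $S_s(\mu')$ and $S_D(\nu')$ have bounded fourth moments. Up to a term with bounded fourth moment, $V$ thus equals $U_1$ in Case 1 and $(1-\omega)U_2+\omega U_3$ in Case 2. It suffices to bound these leading terms and Case 3.

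*Step 3: Case 1.* For $|s-t_0|\le h$, Condition 3 gives

$$
E[e_\ell\{\lambda(T-s)\}\mid Y]\le C/\lambda+e^{-\gamma\ell/2}\le C/\lambda. \tag{S8}
$$

Expand $U_1^m$ for $m=2,4$ and apply the Mecke equation. There is one term for each partition of $\{1,\dots,m\}$. For a partition with $j$ blocks, bound the $m-j$ repeated kernel factors by $k_h/\lambda\le(\lambda h)^{-1}$. Bound the product of the $m$ factors $|a|$ by the sum of their $m$th powers. The added visits change these factors by bounded multiples. By Lemma S1 and (S8), the term is at most $C(\lambda h)^{j-m}/\lambda$. Therefore

$$
E(U_1^4\mid Y)\le C\lambda^{-1}(\lambda h)^{-3},
$$

and the off-diagonal part of $E(U_1^2\mid Y)$ is at most $C/\lambda$.

For the diagonal part, $\lambda(T-s)$ has density at most $M/\lambda$ on $[-\ell,\ell]$. Use (S5) on that interval and Lemma S1 outside it. The diagonal part is at most

$$
\frac1{K_\ell^2}\,\frac2{3\lambda h}\Big(\frac{MK_\ell}\lambda+Ce^{-\gamma\ell/2}\Big)\le(1+\eta)\frac{2M}{3\lambda^2Kh}.
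$$

Case 1 thus contributes at most $(1+\eta)v_1+C$ to the second moment.

*Step 4: Case 2.* By conditional independence and Step 2,

$$
E\{U_2^2I(T>D)\mid Y\}\le\frac{4(1+\eta)}{3\lambda\chi^2b},
$$

$$
E\{U_2^2I(T\le D)\mid Y\}\le\frac C{\lambda b}\{M(b+\ell/\lambda)+e^{-\gamma\ell}\}\le\frac\eta{\lambda b}.
$$

By (S5) and Lemma S1,

$$
E(U_3^2\mid Y)\le\frac1{r\kappa_\ell^2}\Big(\frac{M\kappa_\ell}\lambda+Ce^{-\gamma\ell/2}\Big)\le\frac{(1+\eta)M}{r\lambda\kappa}.
$$

Since $U_3=0$ when $T>D$, Cauchy–Schwarz bounds the contribution of the cross term by $\eta(v_2+v_3)$. Case 2 therefore contributes at most $(1+\eta)(v_2+v_3)$. The cumulant bound and Lemma S1 also give

$$
E(U_2^4\mid Y)\le C(\lambda b)^{-3},\qquad E(U_3^4\mid Y)\le Cr^{-3}\lambda^{-1}.
$$

*Step 5: Case 3.* With $\varepsilon=\lambda^{3/2}\delta$, we have $E(V^m\mid Y)\le C(1+\varepsilon^{1-m})$ for $m=2,4$. By (S1), $n\lambda^2\delta^3\ge c$. This case therefore contributes at most $C+C\lambda^{-1/6}n\delta^2\le C+\eta v$ to the second moment, and at most $Cn$ to the fourth. Minkowski's inequality now gives the bound on $(EV^2)^{1/2}$.

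*Step 6: the fourth moment.* Collecting the bounds, and omitting the last term if $r=0$,

$$
EV^4\le Cn+C\Big\{\frac{v_1}{(\lambda h)^2}+\frac{v_2(1-\omega)^2}{(\lambda b)^2}+\frac{v_3\omega^2}{r^2}\Big\}.
$$

By (3), each of $1/(\lambda h)$, $(1-\omega)/(\lambda b)$ and $\omega/r$ is at most $C\lambda(b+h)/\zeta$. Since $\zeta^{-2}=nv/z^2$, the result follows. ∎

**Lemma S4.** *Fix $\ell>0$, and let $0<\rho\le1$ and $1\le\lambda\le\sqrt n$. Put $b'=\rho b$, $h'=\rho h$ and $w=\ell/\lambda$. Suppose that $h'+w<t_0$ and $M(b'+h'+2w)\le1/2$. Then there are $P_\pm\in\mathcal P$ with*

$$
\theta_+-\theta_-=Mb'\,P(b'+w<D\le t_0)+Mh'\,P(Y>t_0+h'+w). \tag{S9}
$$

*In an experiment at least as informative as the observed one, their single-subject likelihood ratio $1+X$ satisfies*

$$
nE_-X^2\le\rho^2z^2\max\Big(\frac{K_\ell}K,\frac{\kappa_\ell}\kappa\Big)\Big\{1+C\lambda(b+h)+\frac C\lambda\Big\},\qquad
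nE_-X^4\le C\lambda^2(b+h)^2.
$$

*Here $C$ may depend on $\ell$.*

**Proof.** We specify the law of $T$ given $Y$ in two groups of subjects. In each, the mass not assigned below is placed at $\infty$. For all other subjects, $T=\infty$ under both laws and $X=0$.

*Survivors: $Y>t_0+h'+w$.* Put $\varepsilon=\lambda h'\le C$. Let $\lambda(T-t_0)$ have density $M/\lambda$ on

$$
(-\varepsilon-\ell,-\varepsilon)\cup(0,\varepsilon+\ell)\ \text{ under }P_-,\qquad
(-\varepsilon-\ell,0)\cup(\varepsilon,\varepsilon+\ell)\ \text{ under }P_+.
$$

Reveal $I(T<\infty)$, which determines any autopsy result. On $T=\infty$ we have $X=0$. On $T<\infty$, use $\mathbb P_0$ as the dominating measure for the record centered at $t_0$. Then

$$
E_-(X^m\mid Y)=\frac M\lambda\,\mathbb E_0\frac{\Delta^m}{L^{m-1}},\qquad
\Delta=\int_{-\varepsilon}^0Z-\int_0^\varepsilon Z,
$$

where $L$ is the integral of $Z$ over the two intervals used by $P_-$. We have $L\ge Z(\varepsilon)A'+Z(-\varepsilon)B'$, where $(A',B')$ is distributed as $(A_\ell,B_\ell)$ and is independent of the visits in $(-\varepsilon,\varepsilon)$.

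With no visit in that interval, $\Delta=0$. A single visit at $u>0$ with diagnosis $\xi$ has intensity $f_1(\xi)$. It gives $Z(\varepsilon)=f_0(\xi)/f_1(\xi)$, $Z(-\varepsilon)=1$ and $\Delta=(\varepsilon-u)d(\xi)/f_1(\xi)$. The case $u<0$ is symmetric. Single visits therefore contribute to $\mathbb E_0(\Delta^2/L)$ at most

$$
\int_{-\varepsilon}^\varepsilon(\varepsilon-|u|)^2du\ \sum_\xi\mathbb E_0\frac{d(\xi)^2}{f_0(\xi)A'+f_1(\xi)B'}=\frac23\varepsilon^3K_\ell.
$$

With $j\ge1$ visits, $|\Delta|\le C^j\varepsilon$ and $L\ge C^{-j}(A'+B')$. This event has probability at most $(2\varepsilon)^j/j!$. Summing over $j$ gives

$$
E_-(X^2\mid Y)\le\tfrac23M\lambda^2K_\ell h'^3(1+C\varepsilon),\qquad
E_-(X^4\mid Y)\le C\varepsilon^5/\lambda=C\varepsilon^2\lambda^2h'^3. \tag{S10}
$$

*Deaths: $b'+w<D\le t_0$.* Now put $\varepsilon=\lambda b'\le C$. Let $\lambda(T-D)$ have density $M/\lambda$ on $(-\varepsilon-\ell,-\varepsilon)$ under $P_-$, and on $(-\varepsilon-\ell,0)$ under $P_+$. The mass at $\infty$ under $P_-$ is $m_0=1-Mw\ge1/2$, and $m_0^{-1}\le1+C/\lambda$. Center the record at $D$, so that $\mathbb P_0$ describes a disease-free subject.

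Without an autopsy, the density of the record under $P_-$ is at least $m_0$. The difference between the two densities is $(M/\lambda)\int_{-\varepsilon}^0(Z-1)$. For $u,u'\ge0$,

$$
\mathbb E_0[\{Z(-u)-1\}\{Z(-u')-1\}]=e^{\chi^2\min(u,u')}-1.
$$

The integral thus has second moment at most $\chi^2\varepsilon^3(1+C\varepsilon)/3$. It vanishes unless there is a visit in $(-\varepsilon,0)$, so its fourth moment is at most $C\varepsilon^5$, as above. Hence

$$
\begin{aligned}
E_-(X^2\mid Y,G=0)&\le\tfrac13M^2\lambda\chi^2b'^3(1+C\varepsilon+C/\lambda),\\
E_-(X^4\mid Y,G=0)&\le C\varepsilon^2\lambda b'^3.
\end{aligned} \tag{S11}
$$

With an autopsy, $W=0$ has probability $m_0$ and gives $X=-Mb'/m_0$. The outcome $W=1$ contributes to the $m$th moment

$$
\frac M\lambda\,\mathbb E_0\frac{\big(\int_{-\varepsilon}^0Z\big)^m}{\{Z(-\varepsilon)B'\}^{m-1}}
\le\frac M\lambda\,\varepsilon^m(1+C\varepsilon)\,\mathbb E_0B_\ell^{1-m},\qquad m=2,4.
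$$

Here $B'$ is distributed as $B_\ell$ and is independent of the visits in $(-\varepsilon,0)$, and we have again summed over the number of those visits. Therefore

$$
\begin{aligned}
E_-(X^2\mid Y,G=1)&\le M\lambda\kappa_\ell b'^2(1+C\varepsilon+C/\lambda),\\
E_-(X^4\mid Y,G=1)&\le C\varepsilon^2\lambda b'^2.
\end{aligned} \tag{S12}
$$

The construction gives (S9) directly. Average (S10), (S11) and (S12), whose weights are at most $1-\pi$, $\pi$ and $\pi r$. Both moment bounds then follow from $nJ(b',h')\le\rho^2z^2$. ∎
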